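# The Number of Components Needed for Uniformly Efficient Importance Sampling of the Tail Distribution of a Sum

Claude

*Autonomous unpublished manuscript*

Glasserman and Juneja showed that, for a fixed light-tailed summand distribution, a mixture of order $\sqrt{n/\log n}$ exponential twists estimates $P(S_n\ge na)$ with polynomial relative variance for all $a$ in a suitable compact interval. We determine how far this square-root law extends. Our lower bounds hold for every sampler with $k$ hidden states, and hence for every mixture of $k$ product distributions.

In the original setting the order $\sqrt{n/\log n}$ cannot be lowered. The law is not, however, distribution-free. From Behrend's progression-free sets we construct summand distributions, depending on $n$ but with uniformly exponential tails, for which polynomial relative variance on a fixed interval requires $n^{1-o(1)}$ states.

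Conversely, for any summand distribution, $O(L\log L)$ iid components come within relative entropy $O(\log^2(nL))$ of the zero-variance distribution at every threshold of probability at least $e^{-L}$. With $O(n^2L)$ components the relative second moment is $\exp(O(\log^3(nL)))$. In neither count can $L$ be replaced by $L^{1-\epsilon}$. For Gaussian vectors and nested convex sets, the worst-case number of states needed for polynomial relative variance has order $(n/\log n)^{3/4}$ in the plane and $n/\log n$ in each higher dimension.

*Key words:* rare-event simulation; importance sampling; mixtures; lower bounds; progression-free sets

*MSC2020 subject classification:* Primary: 65C05, 60F10; secondary: 60G50, 11B25

## 1. Introduction.

An importance sampling distribution designed for one tail probability is usually a poor choice for another. When a whole tail distribution is wanted, the natural remedy is to mix distributions designed for several thresholds. Each component must then be found, stored, and included in the likelihood ratio, so it matters how many are required.

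Let $S_n$ be a sum of $n$ independent, identically distributed (iid) random variables, and suppose that its tail is wanted down to probability $e^{-L}$. One component for each halving of the probability would make about $L$ components. Glasserman and Juneja [7] found that far fewer can suffice. For a fixed light-tailed distribution and thresholds $na$, with $a$ in a compact interval, $L$ has order $n$. They showed that the best mixture of $k$ exponential twists pays an exponential penalty at a rate of order $k^{-2}$. Consequently, order $\sqrt{n/\log n}$ twists give polynomial relative variance. They also suggested that their approach should be useful in other rare-event problems.

This raises two questions. Can components other than exponential twists, or switching between components along the path, reduce the count? And is the square-root saving a general property of sums? We show that both answers are negative, and we find the exponent that replaces $1/2$ in general.

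Our lower bounds apply to samplers that carry one of $k$ hidden states from each step to the next and are otherwise arbitrary. In the setting of [7], all such samplers pay a penalty of order at least $k^{-2}$ (Theorem 3.1). For sums of Gaussian vectors and nested convex sets, each event still has an efficient twist. Yet the worst-case penalty is $k^{-4/3}$ in dimension two and $k^{-1}$ in higher dimensions (Theorem 3.2).

Our main example shows that the saving can disappear for scalar sums as well. For each $\epsilon\in(0,1)$ there are distributions $F_n$, all satisfying $P(X\ge x)\le 2e^{-x}$, such that every sampler with at most $n^{1-\epsilon}$ states has relative variance at least $\exp(cn^{\epsilon^2/100})$ at some threshold between $n$ and $2n$ (Theorem 4.1). Each $F_n$ separately meets the assumptions of [7]. The same phenomenon occurs for a single distribution with all exponential moments when the interval of thresholds is unbounded (Theorem 4.2).

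We complement these examples with upper bounds that need no assumption on the summand distribution (Theorem 5.1). When efficiency is measured by relative entropy, they match both examples up to a factor $L^{o(1)}$ in the number of components. When it is measured by the second moment, our count has an extra factor $n^2$. It then matches only the second example, in which $n$ is polylogarithmic in $L$.

The closest earlier result is Proposition 3.3 of [7], whose lower bound concerns mixtures of a fixed number of exponential twists. Mixtures of twists for a single event are developed in Sadowsky and Bucklew [12] and Chan and Lai [5]. Song and Fellouris [14] identify twists that any efficient mixture of twists must contain in a multidimensional exit problem. Beh and Morio [2] characterize the minimax density for finitely many events, with no restriction on its form. Memory constraints have been studied in estimation, for instance by Leighton and Rivest [9]; there the machine must learn a parameter, whereas a sampler may choose one at the outset. We know of no earlier lower bound for the tail distribution problem against arbitrary product components. The arithmetic ingredient in our examples is due to Behrend [3], and the sources of other techniques are noted where they are used.

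In §2 we define the samplers and efficiency criteria and prove a lemma on which all the lower bounds rest. Fixed distributions on compact intervals are treated in §3. The examples that need nearly linearly many states are in §4, and the distribution-free upper bounds are in §5. Some open questions are collected in §6.

## 2. Importance sampling with finitely many states.

### 2.1. Measures of efficiency.

Under $P$, let $X_1,\dots,X_n$ be iid with distribution $F$, where $n\ge2$, and let $S_m=X_1+\cdots+X_m$. Logarithms are natural, and $c,C$ denote positive constants that may change from line to line.

For an event $A$ with $p=P(A)>0$, let $\pi=P(\cdot\mid A)$ be the zero-variance distribution. A sampler is a distribution $Q$ for $(X_1,\dots,X_n)$. If $\pi\ll Q$, one replication returns the unbiased estimate $p\,d\pi/dQ$. Define
$$
V(Q,A)=E_Q\Big[\Big(\frac{d\pi}{dQ}\Big)^2\Big],\qquad K(Q,A)=D(\pi\|Q)=E_\pi\Big[\log\frac{d\pi}{dQ}\Big].
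$$
Both are set to $\infty$ if $\pi\not\ll Q$. The relative variance is $V-1$. By Jensen's inequality,
$$
0\le K(Q,A)\le\log V(Q,A). \tag{1}
$$
We state lower bounds for $K$, so they hold for $\log V$ as well.

### 2.2. Finite-state samplers.

We call $Q$ a *$k$-state sampler* if it can be generated as follows. Draw a state $Z_0\in\{1,\dots,k\}$. Then, for $i=1,\dots,n$, draw the pair $(X_i,Z_i)$, with $Z_i\in\{1,\dots,k\}$, from a distribution that depends only on $i$ and $Z_{i-1}$. These distributions are arbitrary and may be designed for the given $F$, $n$, and family of events. The states are summed out in forming the likelihood ratio. A mixture of $k$ product distributions is the special case in which the state never changes.

The following lemma says that a sampler with few states cannot keep repeating a pattern chosen from a long list.

**LEMMA 2.1.** *Fix $r\ge1$ disjoint blocks of consecutive indices, and let $M\ge16k$. For each $j\le r$, let $E_{j,1},\dots,E_{j,M}$ be disjoint events determined by the summands in block $j$. Let $B_w$ be the event that $E_{j,w}$ occurs for at least $r/2$ values of $j$. Then for every $k$-state sampler $Q$ there is a $w$ with $Q(B_w)\le2^{-r}$.*

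*In particular, if $A_1,\dots,A_M$ are events with $P(B_w\mid A_w)\ge0.9$ for all $w$, then $\max_wK(Q,A_w)\ge r/2-1$.*

PROOF. Let $q_{j,w}$ be the largest probability of $E_{j,w}$ over the $k$ states in which the sampler can enter block $j$. Bounding this maximum by a sum and using disjointness gives $\sum_wq_{j,w}\le k$. Hence some $w$ has $\sum_jq_{j,w}\le r/16$.

Let $Y$ count the blocks in which $E_{j,w}$ occurs. Successive conditioning and the arithmetic-geometric mean inequality give
$$
E_Q[16^Y]\le\prod_{j=1}^r(1+16q_{j,w})\le2^r .
$$
Thus $Q(B_w)\le2^r16^{-r/2}=2^{-r}$. The last assertion follows from the data processing bound $D(\pi\|Q)\ge\pi(B)\log(1/Q(B))-\log2$. □

REMARK 2.1 (NUMBER OF REPLICATIONS). Relative entropy governs the sample size in importance sampling; see Chatterjee and Diaconis [6]. The following elementary form suffices to interpret our results.

Put $\rho=d\pi/dQ$. Because $E_\pi(\log\rho)^+\le K+1$, we have $\pi(\rho>\tau)\le\delta$ for $\tau=e^{(K+1)/\delta}$. Truncating $\rho$ at $\tau$ in the analysis shows that $\lceil\tau/\delta^2\rceil$ replications give mean absolute relative error at most $3\delta$.

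In the other direction, suppose that $\pi(B)\ge0.9$ and $Q(B)\le2^{-r}$. With probability at least $0.9$, a run of at most $2^r/10$ replications misses $B$. The replications outside $B$ contribute at most $p/10$ to the mean of the estimate. The estimate is therefore at most $p/2$ with probability at least $0.7$. Our lower bounds thus describe actual underestimation, as well as a large second moment.

## 3. A fixed distribution and a compact interval.

We first put Lemma 2.1 in a form suited to exponential twists. The summands may take values in $\mathbb R^d$.

**LEMMA 3.1.** *Let $A_1,\dots,A_{16k}$ be events such that $P(\cdot\mid A_w)\le\Gamma P_w$, where $\Gamma\ge1$. Suppose that under $P_w$ the summands are iid with mean $x_w$ and $E_{P_w}|X_1-x_w|^2\le\sigma^2$, where $\sigma>0$. Suppose also that the $x_w$ are at mutual distances at least $\epsilon$. Put $b=\lceil256\sigma^2/\epsilon^2\rceil$. Then every $k$-state sampler satisfies*
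$$
\max_wK(Q,A_w)\ge\tfrac12\lfloor n/b\rfloor-\log(10\Gamma).
$$

PROOF. Let $r=\lfloor n/b\rfloor$. If $4^r<10\Gamma$, the bound is negative and there is nothing to prove. Otherwise take $r$ blocks of length $b$. Let $E_{j,w}$ be the event that the average over block $j$ is at distance less than $\epsilon/2$ from $x_w$. For each $j$ these events are disjoint.

Chebyshev's inequality gives $P_w(E_{j,w}^c)\le1/64$. A union bound over sets of blocks then gives $P_w(B_w^c)\le2^r64^{-r/2}=4^{-r}$. Hence $P(B_w\mid A_w)\ge0.9$, and Lemma 2.1 applies. □

### 3.1. Scalar sums.

Consider the setting of [7]. The distribution $F$ is nondegenerate, and $\Lambda(\theta)=\log Ee^{\theta X_1}$ is finite near zero. The interval $\mathcal A=[a_1,a_2]$ satisfies $EX_1<a_1<a_2$. Each $a\in\mathcal A$ equals $\Lambda'(\theta(a))$ for some $\theta(a)$ in the interior of the domain of $\Lambda$.

Write $\Lambda^*(a)=\theta(a)a-\Lambda(\theta(a))$ and $A_a=\{S_n\ge na\}$. The twist $P_\theta$ has density $e^{\theta S_n-n\Lambda(\theta)}$ with respect to $P$.

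**THEOREM 3.1.** *Under these assumptions there are $c,C$, depending only on $F$ and $\mathcal A$, such that for all $n\ge2$ and $k\ge1$:*

(i) *Every $k$-state sampler satisfies $K(Q,A_a)\ge cn/k^2-C\log n$ on a set of $a\in\mathcal A$ of Lebesgue measure at least $(a_2-a_1)/2$.*

(ii) *Some mixture of at most $k$ twists satisfies $\log V(Q,A_a)\le Cn/k^2+C\log n$ for all $a\in\mathcal A$.*

Part (ii) is in substance the bound of [7, §3.4] and is included for comparison.

PROOF. Under $P_{\theta(a)}$, $a\in\mathcal A$, the variance of $X_1$ is bounded away from zero and its third absolute moment is bounded. By the Berry-Esseen theorem, there is a constant $C_0$ such that $P_{\theta(a)}(0\le S_n-na\le C_0)\ge c/\sqrt n$ for all large $n$, uniformly in $a$. Changing measure gives
$$
P(A_a)\ge cn^{-1/2}e^{-n\Lambda^*(a)}. \tag{2}
$$
Because $P(A_a)\ge P(A_{a_2})>0$, this holds for every $n$ after $c$ is adjusted. On $A_a$ we have $dP/dP_{\theta(a)}\le e^{-n\Lambda^*(a)}$, and so $P(\cdot\mid A_a)\le C\sqrt n\,P_{\theta(a)}$.

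Let $\epsilon=(a_2-a_1)/(64k)$. By Lemma 3.1, with suitable $c,C$, the set on which the inequality in (i) fails cannot contain $16k$ points at mutual distances at least $\epsilon$. It is therefore covered by $16k$ intervals of length $2\epsilon$. This proves (i).

For (ii) we may assume $k\le n$, since otherwise $n$ components can be used. Mix the twists $P_{\theta(t)}$, with equal weights, at $k$ equally spaced points $t\in\mathcal A$. For the point $t$ nearest to $a$, on $A_a$,
$$
\frac{dP}{dQ}\le k\exp\big(-n[\Lambda^*(t)+\Lambda^{*\prime}(t)(a-t)]\big)\le k\exp\big(-n\Lambda^*(a)+Cn/k^2\big).
$$
Now use $V(Q,A_a)=E_P[dP/dQ;A_a]/P(A_a)^2$ and (2). □

REMARK 3.1 (A FIXED THRESHOLD). By Fatou's lemma, along any infinite sequence of values of $n$ some fixed $a$ lies in the set in (i) infinitely often. Thus, even in the pointwise sense of [7], asymptotic efficiency throughout $\mathcal A$ requires $k\to\infty$, and polynomial relative variance requires $k=\Omega(\sqrt{n/\log n})$. If $k\sim\delta\sqrt{n/\log n}$, the degree of the polynomial is at least $c/\delta^2-C$. The degree in Proposition 3.4 of [7] must accordingly be allowed to depend on $\delta$.

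### 3.2. Vector sums and nested convex sets.

Now let the $X_i$ be standard Gaussian vectors in $\mathbb R^d$. Call a family $(C_a:a\in[a_1,a_2])$ of closed convex sets *admissible* if it decreases in $a$, $0\notin C_{a_1}$, and $C_{a_2}$ has an interior point. The events $A_a=\{S_n/n\in C_a\}$ arise as tail events of quasi-concave functions of the sample mean. Set
$$
\beta_1=2,\qquad\beta_2=4/3,\qquad\beta_d=1\quad(d\ge3).
$$

**THEOREM 3.2.** *The following hold for all $n\ge2$ and $k\ge1$, with constants depending only on $d$ and the family.*

(i) *For every admissible family, some mixture of at most $k$ twists has $\sup_a\log V(Q,A_a)\le Cnk^{-\beta_d}+C\log n$.*

(ii) *In each dimension there is an admissible family for which every $k$-state sampler has $\sup_aK(Q,A_a)\ge cnk^{-\beta_d}-C\log n$.*

*Thus the worst-case number of states needed for polynomial relative variance, uniformly in $a$, has order $(n/\log n)^{1/\beta_d}$.*

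PROOF. Let $x_a$ be the point of $C_a$ nearest the origin. Its norm is bounded above and away from zero. We have $\langle y-x_a,x_a\rangle\ge0$ for $y\in C_a$. Taking $y=x_{a'}$, we may rewrite this as
$$
|x_{a'}-x_a|^2\le|x_{a'}|^2-|x_a|^2,\qquad a\le a'. \tag{3}
$$

All the sets contain a fixed ball, with center $z$ and radius $\rho$, say. By convexity, $C_a$ contains the ball of radius $\rho/n$ about $x_a+(z-x_a)/n$. Integrating the density of $S_n/n$ over this ball gives
$$
P(A_a)\ge cn^{-d/2}e^{-n|x_a|^2/2},\qquad\text{and hence}\qquad P(\cdot\mid A_a)\le Cn^{d/2}P_{x_a}, \tag{4}
$$
where $P_t$ is the twist with mean $t$.

(i) Bounding the indicator of $A_a$ by $\exp(2\langle x_a,S_n-nx_a\rangle)$ gives
$$
E_P[dP/dP_t;A_a]\le\exp\big(n|t-x_a|^2-n|x_a|^2\big).
$$
By (4), an equal mixture of at most $k$ twists that includes $P_t$ has $V(Q,A_a)\le Ckn^de^{n|t-x_a|^2}$. We may again assume $k\le n$. It then suffices to cover the points $x_a$ by $O(\epsilon^{-2/\beta_d})$ balls of radius $\epsilon$, for each $\epsilon\le1$.

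First group the points according to $\lfloor|x_a|^2/\epsilon^2\rfloor$. By (3), this gives $O(\epsilon^{-2})$ groups of diameter at most $\epsilon$.

Alternatively, form $O(1/\epsilon)$ groups according to $\lfloor|x_a|^2/\epsilon\rfloor$. Two points $x,y$ in one group satisfy $|y-x|^2\le\epsilon$ and
$$
|\langle y-x,x\rangle|=\tfrac12\big||y|^2-|x|^2-|y-x|^2\big|\le\epsilon .
$$
Each group therefore lies in a cylinder of radius $\sqrt\epsilon$ and height $O(\epsilon)$, which is covered by $O(\epsilon^{-(d-1)/2})$ balls. The better of the two coverings has exponent $\min\{2,(d+1)/2\}=2/\beta_d$.

(ii) The case $d=1$ follows from Theorem 3.1. For $d\ge2$ we use Hilbert's curve $\gamma=(\gamma_1,\gamma_2):[0,1]\to[0,1]^2$. It maps each interval $[i4^{-j},(i+1)4^{-j}]$ onto a dyadic square of side $2^{-j}$ (see Sagan [13]). In particular, $|\gamma(a')-\gamma(a)|\le6|a'-a|^{1/2}$.

Define $u(a)\in\mathbb R^{d-1}$ to be $\gamma_1(a)/10$ if $d=2$, and $\gamma(a)/10$ padded with zeros if $d\ge3$. For $0\le a\le1$, put
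$$
x_a=\Big(\sqrt{1+a-|u(a)|^2},\ u(a)\Big),\qquad C_a=\{y:\langle y-x_v,x_v\rangle\ge0\text{ for all }v\in[0,a]\}.
$$
Then $|x_a|^2=1+a$, and the first coordinate of $x_a$ exceeds $0.98$.

When $a$ increases by $h$, the vector $u$ moves by at most $0.6\sqrt h$. The first coordinate moves by at most $(h+0.18\sqrt h)/1.96\le0.61\sqrt h$. Thus (3) holds. It follows that $x_a\in C_a$, and the constraint with $v=a$ shows that $x_a$ is the point of $C_a$ nearest the origin. Every $C_a$ contains the unit ball about $(4,0,\dots,0)$, so the family is admissible.

If $d\ge3$, the values of $u$ fill a square. We can therefore choose $16k$ points $x_a$ at mutual distances at least $ck^{-1/2}$.

If $d=2$, take every second interval of length $4^{-j}$. In each, choose $2^j$ parameters at which the values of $\gamma_1$ are spaced by $4^{-j}$. Any two chosen parameters differ by at least $4^{-j}$ either in $a=|x_a|^2-1$ or in $\gamma_1(a)$. This gives $8^j/2$ points at mutual distances at least $4^{-j}/10$, and hence $16k$ points at distances at least $ck^{-2/3}$.

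In both cases, Lemma 3.1 and (4) complete the proof. □

## 4. Scalar sums that require nearly linearly many states.

In §3.1 a single component serves a range of thresholds of width about $\sqrt n$, because the corresponding conditional distributions resemble one another. We now construct sums for which a very small change in the threshold replaces every large summand by a different value.

### 4.1. A rigid conditional distribution.

The next lemma is Behrend's construction [3], in its standard form for averages of several terms. We give the proof to record the dependence on the number of terms.

**LEMMA 4.1.** *For integers $2\le R\le N$ there is a set $W$ of integers in $[RN,(R+1)N)$ with*
$$
|W|\ge N\exp\big(-7\sqrt{\log N\log R}\big)
$$
*such that $w_1+\cdots+w_R=Rw$, with $w,w_1,\dots,w_R\in W$, forces $w_1=\cdots=w_R=w$.*

PROOF. Let $d=\lfloor\sqrt{\log N/\log R}\rfloor\ge1$ and $q=\lfloor N^{1/d}/R\rfloor\ge1$. Associate with $y\in\{0,\dots,q-1\}^d$ the integer $RN+\sum_{i=1}^dy_i(Rq)^{i-1}$. Let $W$ consist of the integers for which $|y|^2$ takes its most frequent value.

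Adding $R$ digit vectors in base $Rq$ causes no carry. The equation in the lemma therefore expresses a point of a sphere as an average of points of that sphere, and all these points must coincide.

There are at most $dq^2$ values of $|y|^2$, so $|W|\ge N(2R)^{-d}N^{-2/d}/d$. With $\ell=\sqrt{\log N\log R}$, we have $d\log(2R)\le2\ell$, $(2/d)\log N\le4\ell$, and $\log d\le\ell$. □

**LEMMA 4.2.** *Let $8\le R\le\min\{n,N\}$, let $W$ be as in Lemma 4.1, and let $u>0$ and $\kappa\ge(R+1)\log(nN)+5$. Suppose that*
$$
P(X_1=uw)=e^{-\kappa w}\quad(w\in W),\qquad P\big(X_1\notin uW\cup[0,u/n)\big)\le n^{-1}e^{-\kappa R(R+1)N-5}. \tag{5}
$$
*Let $A_w=\{S_n\ge uRw\}$. Then $P(A_w)\ge e^{-\kappa Rw}/2$ for all $w\in W$. Moreover, every $k$-state sampler with $k\le|W|/16$ satisfies*
$$
\max_{w\in W}K(Q,A_w)\ge R/16-2 .
$$

PROOF. Call a summand *small* if it lies in $[0,u/n)$, *large* if it lies in $uW$, and *exceptional* otherwise. Let $G_w\subseteq A_w$ be the event that exactly $R$ summands equal $uw$ and all others are small. A summand is small with probability at least $1-1/(2n)$, so $P(G_w)\ge e^{-\kappa Rw}/2$.

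We first show that $G_w$ accounts for most of $A_w$. An exceptional summand occurs with probability at most $e^{-\kappa Rw-5}$. Suppose that none occurs, that $A_w\setminus G_w$ holds, and that the large summands are $uw_1,\dots,uw_j$. The small summands total less than $u$, so the integer $\sum_lw_l$ is at least $Rw$. There are three cases.

- The case $j<R$ is impossible, because $(R-1)(R+1)N<R^2N\le Rw$.
- If $j=R$, Lemma 4.1 gives $\sum_lw_l\ge Rw+1$.
- If $j=R+i$ with $i\ge1$, then $\sum_lw_l\ge(R+i)RN\ge Rw+i$.

There are at most $(nN)^j$ choices for the positions and values of $j$ large summands. Consequently,
$$
P(A_w\setminus G_w)\le e^{-\kappa Rw}\Big(e^{-5}+(nN)^Re^{-\kappa}+\sum_{i\ge1}(nN)^{R+i}e^{-\kappa i}\Big)\le0.021\,e^{-\kappa Rw},
$$
and so $P(G_w\mid A_w)\ge0.95$.

Take $r=\lfloor R/8\rfloor$ blocks of length $b=\lfloor n/r\rfloor\ge4n/R$. Let $E_{j,w}$ be the event that the largest summand in block $j$ equals $uw$. Given $G_w$, the positions of the large summands form a uniformly random set of size $R$. This set misses a given block with probability at most $(1-b/n)^R\le e^{-4}$. By Markov's inequality, it misses more than half the blocks with probability less than $0.04$.

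Hence $P(B_w\mid A_w)\ge0.95\times0.96>0.9$. Lemma 2.1 gives the lower bound $r/2-1\ge R/16-2$. □

### 4.2. A fixed interval of thresholds.

**THEOREM 4.1.** *For all sufficiently large $n$ and every integer $R$ with $8\le R\le n^{1/5}$, there is a finitely supported distribution $F_{n,R}$ on $[0,\infty)$ with the following properties.*

(i) *It satisfies the assumptions of §3.1 with $\mathcal A=[1,2]$. Also, $P(X_1\ge x)\le2e^{-x}$ for all $x\ge0$, and $P(S_n\ge2n)\ge e^{-3n}$.*

(ii) *Every $k$-state sampler with $k\le n\exp(-10\sqrt{\log n\log R})$ satisfies*
$$
\sup_{1\le a\le2}K(Q,\{S_n\ge na\})\ge R/16-2 .
$$

PROOF. Take $u=\kappa=2(R+1)\log n+5$ and $N=\lceil n/(\kappa R^2)\rceil$. Because $\kappa R^2\le3R^3\log n\le3n^{3/5}\log n$, we have $R\le N\le n$ for large $n$. Give mass $e^{-\kappa w}$ to $\kappa w$ for each $w\in W$, and put the remaining mass at zero. Lemma 4.2 applies, and its thresholds satisfy
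$$
n\le\kappa R^2N\le\kappa Rw\le\tfrac98(n+\kappa R^2)\le2n .
$$

Each positive atom $y$ has mass $e^{-y}$, and these atoms are at least $5$ apart. This gives the exponential tail bound. The positive atoms lie in $[n/R,2n/R]$, so the mean is below $1$ and the largest atom exceeds $2$. As the support is finite, the assumptions of §3.1 follow. For any positive atom $y$, requiring the first $\lceil2n/y\rceil\le2R$ summands to equal $y$ shows that $P(S_n\ge2n)\ge e^{-2n-y}\ge e^{-3n}$. This proves (i).

Put $\ell=\sqrt{\log n\log R}$. Then $3\log R\le2\ell$, and $\log(48\log n)\le\ell$ for large $n$. Therefore
$$
\frac{|W|}{16}\ge\frac{ne^{-7\ell}}{48R^3\log n}\ge ne^{-10\ell},
$$
and Lemma 4.2 gives (ii). □

Two choices of $R$ are of particular interest. For fixed $\epsilon\in(0,1)$, the choice $R=\lfloor n^{\epsilon^2/100}\rfloor$ gives distributions for which $n^{1-\epsilon}$ states leave a relative variance of at least $\exp(cn^{\epsilon^2/100})$. The choice $R=\lceil\log^4n\rceil$ gives distributions for which
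$$
k\le n\exp\big(-21\sqrt{\log n\log\log n}\big)\quad\Longrightarrow\quad\sup_{1\le a\le2}K(Q,\{S_n\ge na\})\ge c\log^4n. \tag{6}
$$

REMARK 4.1 (CREDIT PORTFOLIOS). There is a version for losses from independent defaults, an application that motivated [7]. For each $w\in W$, take $R$ obligors with exposure $w$ and default probability $e^{-\kappa w}$. Here $n=R|W|$ and $\kappa=(R+1)\log(nN)+5$. The count in Lemma 4.2 shows that, given a loss of at least $Rw$, the defaulters are exactly the obligors of exposure $w$ with probability at least $0.95$.

Arrange the obligors in $R$ blocks, each containing every exposure once. By Lemma 2.1, any mixture of at most $n/(16R)$ product distributions has $K\ge R/2-1$ at one of these loss levels. If $R=N^{o(1)}$, all these levels have probability at least $\exp(-n^{1+o(1)})$.

### 4.3. A fixed distribution.

The dependence of the distribution on $n$ can be removed if $a$ ranges over a half-line, as is permitted in [7, §4]. For comparison, consider standard Gaussian summands. The calculation in Theorem 3.1(ii), with twists spaced by $n^{-1/2}$, shows that $O(\sqrt L)$ twists give $V=O(L)$ down to probability $e^{-L}$, for all $n$ and $L\ge1$.

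**THEOREM 4.2.** *There is a distribution $F$ on the nonnegative integers, with $\Lambda$ finite everywhere, and there are sequences $L_j\to\infty$ and $n_j\sim\log^4L_j$, such that the following holds for all large $j$. If*
$$
k\le L_j\exp\big(-15\sqrt{\log L_j\log\log L_j}\big),
$$
*then every $k$-state sampler for $n_j$ summands has $K(Q,\{S_{n_j}\ge s\})\ge n_j/16-2$ for some $s$ with $P(S_{n_j}\ge s)\ge e^{-L_j}$.*

PROOF. We choose large integers $N_1<N_2<\cdots$ recursively. Start with $y_0=1$. Given $N_j$, set
$$
n_j=\lceil\log^4N_j\rceil,\qquad u_j=n_jy_{j-1},\qquad y_j=u_j(n_j+1)N_j,
$$
$$
\kappa_j=ju_j+(n_j+1)\log(n_jN_j)+5,\qquad L_j=\kappa_jn_j(n_j+1)N_j+1 .
$$
We require $\log N_j\ge jy_{j-1}$ and, for $j\ge2$, $N_j\ge L_{j-1}+\log n_{j-1}+6$. Then $\kappa_j=O(\log^5N_j)$ and $N_j\le L_j\le CN_j\log^{13}N_j$.

Let $W_j$ be given by Lemma 4.1 with $R=n_j$ and $N=N_j$. Give mass $e^{-\kappa_jw}$ to $u_jw$ for each $w\in W_j$, and call these atoms level $j$. Level $j$ has total mass at most $e^{-N_j}$. Put the mass left over from all levels at zero. An atom $x$ of level $j$ has mass at most $e^{-jx}$, so $\Lambda$ is finite everywhere.

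Zero and all levels below $j$ lie in $[0,y_{j-1})=[0,u_j/n_j)$. The levels above $j$ have total mass at most $2e^{-N_{j+1}}\le e^{-L_j-5}/n_j$. Thus (5) holds with $n=R=n_j$. Finally,
$$
|W_j|/16\ge L_j\exp\big(-(14+o(1))\sqrt{\log L_j\log\log L_j}\big),
$$
and Lemma 4.2 gives the result. □

## 5. Distribution-free upper bounds.

We now show that the examples of §4 are nearly as bad as possible. No moment or regularity condition is imposed on $F$, and all constants in this section are absolute.

**THEOREM 5.1.** *Let $F$ be any distribution on $\mathbb R$, and let $n\ge2$ and $L\ge2$. Put $\mathcal S=\{s:P(S_n\ge s)\ge e^{-L}\}$.*

(i) *There is a mixture $Q$ of at most $CL\log L$ iid distributions with*
$$
\sup_{s\in\mathcal S}K(Q,\{S_n\ge s\})\le C\log^2(nL).
$$

(ii) *There is a mixture $Q$ of at most $Cn^2L$ iid distributions with*
$$
\sup_{s\in\mathcal S}\log V(Q,\{S_n\ge s\})\le C\log^3(nL).
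$$

With $L=3n$, (6) shows that the count in (i) cannot be reduced to $O(L^{1-\epsilon})$ for any $\epsilon>0$, even if all finite-state samplers are allowed. By Theorem 4.2 and (1), the count in (ii) cannot be reduced to $O(n^2L^{1-\epsilon})$.

In both parts, we first find a short list of densities that work well on subsets of the summands, with the choice of density depending on the subset. The following lemma then lets one density serve for all the summands.

### 5.1. From subsets to the whole sample.

Let $f_1=1,f_2,\dots,f_N$ be finite-valued probability densities with respect to $F$. Form the defensive mixtures (cf. Hesterberg [8])
$$
g_j=\Big(1-\frac1n\Big)f_j+\frac1{nN}\sum_{l=1}^Nf_l .
$$
Let $Q$ choose $j$ uniformly and then draw all $n$ summands independently with density $g_j$. For $x\in\mathbb R^n$, define
$$
G(x)=\max_j\sum_{i=1}^n\log g_j(x_i),\qquad\bar G(x)=\max_{j,l}\sum_{i=1}^n\log\frac{g_j(x_i)+g_l(x_i)}2 .
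$$
Then $-2\le G\le\bar G$, and
$$
\frac{dQ}{dP}\ge\frac{e^{G}}N,\qquad E_Pe^{\bar G}\le N^2. \tag{7}
$$

**LEMMA 5.1.** *Fix $x\in\mathbb R^n$, and let $J$ be a uniformly random subset of $\{1,\dots,n\}$ of size $m$. Then*
$$
E\max_j\sum_{i\in J}\log f_j(x_i)\le\frac mn\cdot\frac{G(x)+\bar G(x)}2+C\log^2(nN).
$$

The proof absorbs a variance term into the gain from averaging two candidates. This device comes from the theory of aggregation; see Audibert [1] and Liang et al. [10].

PROOF. Let $g_*$ attain $G(x)$, and put $z_{ij}=\log(g_j(x_i)/g_*(x_i))$. Every $g_j$ lies between $(nN)^{-1}\sum_lf_l$ and $\sum_lf_l$, so $|z_{ij}|\le H:=1+\log(nN)$. By the definitions of $G$ and $\bar G$,
$$
\sum_iz_{ij}\le0,\qquad\sum_i\Big(\frac{z_{ij}}2+\log\cosh\frac{z_{ij}}2\Big)\le\bar G-G. \tag{8}
$$

For $|z|\le H$ we have $\log\cosh(z/2)\ge\min\{z^2,|z|\}/10\ge z^2/(10H)$. With $\lambda=1/(20H)$, it follows that
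$$
\frac{e^{\lambda z}-1}\lambda\le z+\lambda z^2\le\frac34z+\frac12\Big(\frac z2+\log\cosh\frac z2\Big).
$$
Maclaurin's inequality for elementary symmetric means, together with (8), now gives
$$
E\exp\Big(\lambda\sum_{i\in J}z_{ij}\Big)\le\Big(\frac1n\sum_ie^{\lambda z_{ij}}\Big)^m\le\exp\Big(\lambda\,\frac mn\cdot\frac{\bar G-G}2\Big).
$$
Summing over $j$ and applying Jensen's inequality, we obtain
$$
E\max_j\sum_{i\in J}z_{ij}\le\frac mn\cdot\frac{\bar G-G}2+20H\log N .
$$
Add $E\sum_{i\in J}\log g_*(x_i)=mG/n$. Finally, $f_j\le g_j/(1-1/n)$, so replacing $g_j$ by $f_j$ increases the left side by at most $2$. □

### 5.2. The relative entropy bound.

The use of the chain rule below is familiar from information-theoretic proofs of finite de Finetti theorems, such as that of Berta et al. [4].

PROOF OF THEOREM 5.1(i). Let $m=\lfloor n/2\rfloor$ and $I_m(t)=-\log P(S_m\ge t)$. When $I_m(t)<\infty$, let $\nu_t$ be the distribution of $(X_1,\dots,X_m)$ given $S_m\ge t$, and let $\mu_t$ be its one-dimensional marginal. Put
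$$
\Delta(t)=D(\nu_t\|\mu_t^{\otimes m})=I_m(t)-mD(\mu_t\|F)\le I_m(t).
$$

*Step 1: Choice of densities.* For each integer $0\le v\le2L$ and each $h\in\{1,2,4,\dots\}$ with $h\le4L$, consider the cell
$$
\{t:\ v\le I_m(t)<v+1,\ \Delta(t)\le h\}.
$$
From each nonempty cell choose a point $t^*$ at which $I_m$ is within $1/L$ of its infimum over the cell. The list $f_1,\dots,f_N$ consists of the constant $1$ and the densities $d\mu_{t^*}/dF$. Thus $N=O(L\log L)$.

For $y\in\mathbb R^m$, let $\Psi(y)=\max_j\sum_i\log f_j(y_i)\ge0$. We claim that
$$
E_{\nu_t}\Psi\ge I_m(t)-C(1+\Delta(t))\qquad\text{whenever }I_m(t)<2L. \tag{9}
$$
Such a $t$ lies in a cell with $h\le1+2\Delta(t)$. For that cell put $\xi=\log(d\nu_{t^*}/d\mu_{t^*}^{\otimes m})$. Under $\nu_{t^*}$ we have $\Psi\ge I_m(t^*)-\xi$ almost surely, with $E\xi\le h$ and $E\xi^+\le h+1$.

If $t\ge t^*$, then $\nu_t\le e\,\nu_{t^*}$, so
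$$
E_{\nu_t}\Psi\ge I_m(t)-1-e(h+1).
$$
If $t<t^*$, then $\nu_t\ge e^{-1/L}\nu_{t^*}$. Because $\Psi\ge0$ and $I_m(t)\le I_m(t^*)\le2L+1$, we get
$$
E_{\nu_t}\Psi\ge e^{-1/L}(I_m(t^*)-h)\ge I_m(t)-h-3 .
$$
This proves (9).

*Step 2: Half of the sample is nearly iid given the rest.* Fix $s\in\mathcal S$. Let $\pi=P(\cdot\mid S_n\ge s)$ and $I=-\log P(S_n\ge s)\le L$. Let $Y$ be the vector of the last $m$ summands, and put $\tau=s-S_{n-m}$. Under $\pi$, the conditional distribution of $Y$ given the other summands is $\nu_\tau$. Moreover,
$$
\pi(I_m(\tau)\ge v)=e^{I}E_P\big[e^{-I_m(\tau)};\,I_m(\tau)\ge v\big]\le e^{L-v}. \tag{10}
$$

Let $d_i=E_\pi D\big(\pi(X_i\in\cdot\mid X_1,\dots,X_{i-1})\,\|\,F\big)$. By exchangeability and convexity of relative entropy, $d_1\le\cdots\le d_n$. By the chain rule, their sum is $I$, and
$$
E_\pi I_m(\tau)=\sum_{i>n-m}d_i\ge\frac mnI. \tag{11}
$$
Write $\pi_Y$ for the distribution of $Y$ under $\pi$. Then $D(\pi_Y\|F^{\otimes m})=\sum_{i\le m}d_i\le md_{n-m+1}$, so
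$$
E_\pi\Delta(\tau)=E_\pi I_m(\tau)-md_{n-m+1}\le E_\pi I_m(\tau)-D(\pi_Y\|F^{\otimes m}). \tag{12}
$$

Put $\phi(y)=\min\{L,I_m(y_1+\cdots+y_m)\}$. Under $\pi$ the coordinates of $Y$ sum to at least $\tau$, so (10) gives $E_\pi I_m(\tau)\le E_\pi\phi(Y)+1$. Under $P$ we have $P(I_m(S_m)\ge v)\le e^{-v}$, and hence $E_Pe^{\phi(Y)}\le1+L$. The variational formula for relative entropy gives
$$
E_\pi\phi(Y)\le D(\pi_Y\|F^{\otimes m})+\log(1+L).
$$
Substituting in (12), we find
$$
E_\pi\Delta(\tau)\le1+\log(1+L). \tag{13}
$$

*Step 3: Conclusion.* By (10), $E_\pi[I_m(\tau);I_m(\tau)\ge2L]\le(2L+1)e^{-L}\le1$. Combining this with (9), (11), (13), and $\Psi\ge0$ gives
$$
E_\pi\Psi(Y)\ge\frac mnI-C\log L .
$$
By exchangeability, $Y$ may be replaced here by the summands in an independent, uniformly random set of $m$ positions. Since $m/n\ge1/3$, Lemma 5.1 yields
$$
E_\pi G+E_\pi\bar G\ge2I-C\log^2(nL).
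$$
By (7) and Jensen's inequality, $E_\pi\bar G\le\log E_\pi e^{\bar G}\le I+2\log N$. Therefore
$$
D(\pi\|Q)\le I-E_\pi G+\log N\le C\log^2(nL).\qquad\square
$$

### 5.3. The second moment bound.

For the second moment we need an inequality that holds at every point of the event. We obtain one by following the zero-variance transition densities through the summands in a random order. Averaging over orders in this way is borrowed from Radhakrishnan [11].

PROOF OF THEOREM 5.1(ii). For $0\le m\le n$, let $T_m(t)=P(S_m\ge t)+e^{-L}$, where $S_0=0$. For $m\ge1$ the function
$$
f_{m,t}(y)=T_{m-1}(t-y)/T_m(t)
$$
is a probability density with respect to $F$.

For each $m\ge1$, divide the real line into $O(nL)$ intervals according to the value of $\lfloor n\log T_m(t)\rfloor$. With each nonempty interval $U$ associate the function
$$
f(y)=\frac{\sup_{t\in U}T_{m-1}(t-y)}{\sup_{t\in U}T_m(t)} .
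$$
It is a probability density by monotone convergence, and $f\ge e^{-1/n}f_{m,t}$ for every $t\in U$. These functions and the constant $1$ form our list, so $N=O(n^2L)$.

Fix $s\in\mathcal S$, put $I=-\log P(S_n\ge s)$, and fix any $x$ with $\sum_ix_i\ge s$. Let $\sigma$ be a uniformly random permutation. Set $J_m=\{\sigma(1),\dots,\sigma(m)\}$ and $t_m=\sum_{i\in J_m}x_i$. Telescoping gives
$$
\sum_{m=1}^n\log f_{m,t_m}(x_{\sigma(m)})=\log\frac{T_0(0)}{T_n(t_n)}\ge I-\log2 .
$$
Given $J_m$, the index $\sigma(m)$ is uniform on $J_m$. Taking expectations and applying Lemma 5.1, we get
$$
I-\log2\le1+\sum_{m=1}^n\frac1mE\max_j\sum_{i\in J_m}\log f_j(x_i)\le\frac{G(x)+\bar G(x)}2+C\log^3(nL).
$$
Thus $2I-G\le\bar G+C\log^3(nL)$ throughout $\{S_n\ge s\}$. By (7),
$$
V(Q,\{S_n\ge s\})\le N\,E_P\big[e^{2I-G};\,S_n\ge s\big]\le N^3\exp\big(C\log^3(nL)\big).\qquad\square
$$

## 6. Concluding remarks.

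In its own setting, the square-root count of Glasserman and Juneja [7] has the best possible order among all finite-state samplers. It relies on the smooth dependence of the conditional distribution on the threshold. Convex geometry in dimension three, or arithmetic structure in dimension one, can remove this smoothness and with it nearly all of the saving. For arbitrary iid scalar summands, at the levels of efficiency in Theorem 5.1, the exponent of $L$ in the number of components is exactly one.

The mixtures in §5 are defined through the unknown tail probabilities. They establish the sharpness of the lower bounds and are not offered as algorithms. We do not know whether the factor $n^2$ in Theorem 5.1(ii) can be removed, or whether a nearly linear number of components always gives polynomial relative variance. It is also open whether about $\sqrt n$ components suffice on a compact interval for every fixed distribution, including those for which the required twists do not exist.
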